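\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\FLS}{\mathrm{FLS}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}
\title{Sharp limits on the gain of robust fixed-lag smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much a robust fixed-lag smoother can gain over the standard one. We consider detectable time-invariant models of arbitrary order with no exponentially unstable mode. The signal is estimated from measurements in normalized white noise, under a Kullback--Leibler tolerance $c$ per step. With two or more outputs, the supremum over models of the $H_\infty$ norm of the standard smoother with lag $L$ is exactly $1+G_{L-1}$, where $G_{L-1}$ is Landau's constant. The largest reduction of the worst-case mean square error that any smoother can achieve is asymptotic to $2c\pi^{-2}\ln^2L$. With one output, it is asymptotically smaller by the factor $4/e^2$. To show this, we solve asymptotically Landau's problem for zero-free functions, by reducing it to the Krzy\.z conjecture, which is proved in a recent preprint of Zhang. Finally, on suitable extremal models the robust smoother of Yi and Zorzi has a worst-case error bounded independently of the lag, and so attains these limits to leading order.
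\end{abstract}
\end{frontmatter}

\section{Introduction}

A fixed-lag smoother with lag $L$ waits for $L-1$ further measurements before it commits to an estimate. If the state space model is correct, the best such smoother is a Kalman predictor for an augmented state \cite{moore}. We call it the standard smoother (FLS). If the model is only approximate, one may prefer a smoother designed for the worst case, and the question is how much this can gain.

Worst-case smoothers for the $H_\infty$ criterion are given in \cite{theodor,bolzern04}. Yi and Zorzi \cite{YZ}, following Levy and Nikoukhah \cite{LN}, let the actual transition density differ from the nominal one by a Kullback--Leibler (KL) divergence $c$ at each step. They derive a robust fixed-lag smoother (RFLS) and show in examples that it outperforms FLS, but they do not bound the advantage.

Guarantees for the standard estimators are known at the two ends of the range of lags, when the target is the noise-free output. Hassibi and Kailath \cite{HK} proved that the Kalman filter ($L=1$) has $H_\infty$ norm at most $2$, see also \cite{bolzern02}. The fixed-interval smoother has norm at most $1$ \cite{HSK}. One might expect a fixed-lag smoother to lie between the two.

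In this paper, we show that it does not, and we find the sharp bounds. Consider all detectable models with $m$ outputs, normalized measurement noise and spectral radius at most one. Let $\Gamma_m(L)$ be the supremum of the $H_\infty$ norm of FLS. Let $\Delta_m(L,c)$ be the supremum of the amount by which any smoother, linear or not, reduces the worst-case mean square error of FLS in estimating the noise-free output. With $G_\ell:=\sum_{j=0}^{\ell}16^{-j}\binom{2j}{j}^2$, we prove that, for fixed $m$ and $c>0$,
\begin{align}
\Gamma_m(L)&=1+G_{L-1}, & \Delta_m(L,c)&\sim \frac{2c}{\pi^2}\ln^2L &&(m\ge2),\label{res_m}\\
\Gamma_1(L)&\sim\frac{2}{\pi e}\ln L, & \Delta_1(L,c)&\sim \frac{8c}{\pi^2e^2}\ln^2L,\label{res_1}
\end{align}
where $\sim$ refers to $L\to\infty$. The extremal models are stable, their order grows with $L$, and a constant bias in the noise is enough to produce the loss. We choose them so that the worst-case error of RFLS stays bounded. Thus no other smoother can improve, to leading order, the largest gain offered by \cite{YZ}.

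The case $m\geq2$ rests on Landau's theorem \cite{landau}: $G_\ell$ is the largest modulus of $f_0+\dots+f_\ell$ over the functions $f=\sum f_kz^k$ bounded by one in the unit disc. The case $m=1$ leads to the same problem for the class $\mathcal Z$ of such functions that have no zeros. That problem was studied by Lewandowski and Szynal \cite{LS} for sums of two and three coefficients, and we know of no earlier sharp asymptotic result. Let
\begin{equation}\label{kappa}
\Lambda_\ell:=\sup_{f\in\mathcal Z}|f_0+\dots+f_\ell|,\qquad \kappa:=\sup_{f\in\mathcal Z,\;k\ge1}|f_k| .
\end{equation}
Our main technical result is that $\pi\Lambda_\ell/\ln\ell$ is asymptotically between $2/e$ and $\kappa$. Horowitz \cite{horowitz} proved that $\kappa<1$. Krzy\.z \cite{krzyz} conjectured that $\kappa=2/e$, and Zhang \cite{zhang} has proved this in a recent preprint, which also reports a proof claimed by Mira. We use Zhang's theorem only to replace $\kappa$ by $2/e$ in the upper bounds of (\ref{res_1}).

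The paper is organized as follows. Section \ref{sec_2} states the problem, and Section \ref{sec_3} translates it to the frequency domain. Sections \ref{sec_4} and \ref{sec_5} treat several outputs and one output, respectively. Section \ref{sec_6} derives the limits on the gain and shows that RFLS attains them. Section \ref{sec_7} concludes.

\section{Problem Formulation}\label{sec_2}

The nominal model is
\begin{equation}\label{model}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,
\end{equation}
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. Here $v_t\in\mathbb R^{n+m}$ is normalized white Gaussian noise, independent of $x_0\sim\mathcal N(0,V_0)$, with $V_0>0$. As in \cite{YZ}, $BB^\top>0$ and $BD^\top=0$. We scale the output so that $DD^\top=I$. Let $\mathcal M_m$ be the set of these models, of any order $n$, such that $(A,C)$ is detectable and the spectral radius of $A$ is at most one.

The target is the signal $s_t:=Cx_t$, which is the position in the tracking example of \cite{YZ}. No bound of the kind we seek is possible for the whole state, whose units are arbitrary. Put $\ell:=L-1$ and $Y_t:=\{y_0,\dots,y_t\}$. A smoother $g$ is a sequence of measurable maps $\hat s_t=g_t(Y_{t+\ell})$, and FLS is the nominal conditional mean.

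Since $[\,B^\top\;D^\top]$ is invertible, a transition density for $(x_{t+1},y_t)$ amounts to a conditional density $\tilde\phi_t$ for $v_t$ given the past. Let $\phi$ be the standard normal density, and let $\tilde\Es$ denote expectation under the actual model. The ambiguity set $\mathcal B_c$ consists of the actual models in which $x_0$ has its nominal law and
$$\tilde\Es\big[\ln(\tilde\phi_t/\phi)\,\big|\,Y_{t-1}\big]\le c\qquad\text{for all }t\geq0 .$$
This is the incremental constraint of \cite[Section 2]{YZ}. The one-step game solved there only requires $\tilde\phi_t$ to integrate to one on average. We keep genuine transition densities, and make no claim about the least favorable model of that game. We use only two properties of $\mathcal B_c$:
\begin{itemize}
\item[(P1)] by the chain rule, the actual law of $\mathbf v:=(V_0^{-1/2}x_0,v_0,\dots,v_{N-1})$ has divergence at most $cN$ from the standard Gaussian law;
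\item[(P2)] $\mathcal B_c$ contains the models with independent $v_t\sim\mathcal N(\bar v,I)$, $\|\bar v\|^2=2c$.
\end{itemize}
The worst-case error of a smoother is
\begin{equation}\label{risk}
\Jc_c(g):=\limsup_{N\to\infty}\,\sup_{\mathcal B_c}\frac1N\sum_{t=0}^{N-1}\tilde\Es\|s_t-\hat s_t\|^2 .
\end{equation}

\begin{prob}
Determine the largest possible gain over the standard smoother,
$$\Delta_m(L,c):=\sup_{\mathcal M_m}\Big[\Jc_c(\FLS)-\inf_g\Jc_c(g)\Big].$$
\end{prob}

\section{Sensitivity of the standard smoother}\label{sec_3}

The Kalman predictor for a model in $\mathcal M_m$ converges exponentially fast to its steady state \cite{KSH}. Let $K$ be the limiting gain and $R_e$ the limiting innovation covariance, so that $F:=A-KC$ is stable. We write $z$ for the unit delay. The transfer functions to the normalized innovation $\bar y$, from $y$ and from $v$, are
\begin{align*}
W(z)&=R_e^{-1/2}\big[I-zC(I-zF)^{-1}K\big]=:\textstyle\sum_{k\ge0}W_kz^k,\\
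U(z)&=R_e^{-1/2}\big[D+zC(I-zF)^{-1}(B-KD)\big].
\end{align*}
We call $W$ the whitening filter, and put $S(z):=\sum_{k=0}^{\ell}W_kz^k$. Let $T(z)=\sum_{k\ge-\ell}T_kz^k$ be the steady-state transfer function from $v$ to the error $s-\hat s$ of FLS. We define $\Gamma_m(L):=\sup_{\mathcal M_m}\|T\|_\infty$, where $\|T\|_\infty:=\max_{|z|=1}\|T(z)\|$.

\begin{lem}\label{lem_T}
For $|z|<1$, the matrix $W(z)$ is an invertible contraction. For $|z|=1$,
\begin{gather}
TT^*=I-W^*W+(W-S)^*(W-S),\label{TT}\\
\|W-S\|\le\|T\|\le1+\|S\|.\label{Tbounds}
\end{gather}
\end{lem}
\begin{pf}
Since $\bar y$ is normalized white noise, $UU^*=I$ on the unit circle. Moreover $UD^\top=W$, so $W$ is a contraction. It is invertible for $|z|<1$ because
\begin{equation}\label{det}
\det W(z)=\det R_e^{-1/2}\,\frac{\det(I-zA)}{\det(I-zF)} .
\end{equation}
As $s_t=y_t-Dv_t$, the error equals $\Es[Dv_t|Y_{t+\ell}]-Dv_t$. In steady state, $\Es[Dv_t\bar y_{t+k}^\top]$ is $W_k^\top$ for $k\ge0$ and zero for $k<0$. Hence the error is $\sum_{k=0}^\ell W_k^\top\bar y_{t+k}-Dv_t$, that is, $T=S^*U-D$. Both (\ref{TT}) and (\ref{Tbounds}) follow.\qed
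\end{pf}

By Talagrand's inequality \cite{talagrand}, a law with divergence $d$ from the standard Gaussian law can be coupled to it with mean square distance at most $2d$. Thus (P1) gives, for every matrix $\mathcal T$ and every model in $\mathcal B_c$,
\begin{equation}\label{transport}
\big(\tilde\Es\|\mathcal T\mathbf v\|^2\big)^{1/2}\le\|\mathcal T\|_F+\sqrt{2cN}\,\|\mathcal T\| ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\begin{lem}\label{lem_risk}
Let $\Jc_0:=\sum_k\|T_k\|_F^2$ be the nominal error of FLS. Then $\Jc_0\le m$, and
\begin{gather}
\Jc_0+2c\|T(1)\|^2\le\Jc_c(\FLS)\le\big(\sqrt{\Jc_0}+\sqrt{2c}\,\|T\|_\infty\big)^2,\label{risk_fls}\\
\Jc_0\le\inf_g\Jc_c(g)\le\big(\sqrt m+\sqrt{2c}\big)^2.\label{risk_opt}
\end{gather}
\end{lem}
\begin{pf}
The smoother $\hat s_t=y_t$ has error $-Dv_t$. Together with (\ref{transport}) and the nominal optimality of FLS, this gives $\Jc_0\le m$ and (\ref{risk_opt}).

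The error of FLS at time $t$ differs from $\sum_{k=0}^{t+\ell}T_{t-k}v_k$ by a linear function of $(x_0,v_0,\dots,v_{t+\ell})$. By the convergence of the Kalman predictor, the matrix of this function has Frobenius norm $O(\rho^t)$, with $\rho<1$. By (\ref{transport}) the difference has mean square $O((t+1)\rho^{2t})$, uniformly on $\mathcal B_c$, so it does not affect (\ref{risk}).

The first $N$ of the sums above are obtained from $v$ by a block Toeplitz matrix of norm at most $\|T\|_\infty$ and squared Frobenius norm at most $N\Jc_0$. So (\ref{transport}) gives the upper bound in (\ref{risk_fls}). Under (P2) their mean square tends to $\Jc_0+\|T(1)\bar v\|^2$. Maximizing over $\bar v$ gives the lower bound.\qed
\end{pf}

The next lemma lets us construct examples by prescribing $W$.

\begin{lem}\label{lem_real}
Let $W^\circ$ be an $m\times m$ function with real Taylor coefficients, holomorphic and invertible near the closed unit disc, with $\|W^\circ\|_\infty<1$. Then there are models in $\mathcal M_m$, with $A$ nilpotent and $C=[\,I\;0\,]$, whose whitening filters converge uniformly to $W^\circ$ on the closed disc, up to constant unitary left factors.
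\end{lem}
\begin{pf}
Let $\Psi$ be the Taylor polynomial of $(W^\circ)^{-1}$ of degree $d$. Then $\Psi^{-1}\to W^\circ$ uniformly as $d\to\infty$, and $\Psi\Psi^*>I$ on the circle for large $d$. For small $\eta>0$, the matrix Fej\'er--Riesz theorem gives a real polynomial $\Theta=\sum_{j=0}^d\Theta_jz^j$ with $\Psi\Psi^*-I=\Theta\Theta^*+(d+1)\eta I$. Take $x=(x^0,\dots,x^d)$, $s=x^0$ and
$$x^j_{t+1}=x^{j+1}_t+\Theta_jw_t+\sqrt\eta\,w^j_t,\qquad x^{d+1}:=0,$$
where $w,w^0,\dots,w^d$ are independent normalized white noises in $\mathbb R^m$. The process noise has a covariance $Q\ge\eta I$, and we set $B=[\,Q^{1/2}\;0\,]$ and $D=[\,0\;I\,]$.

The spectrum of $y$ is $\Psi\Psi^*$, so $W\Psi$ is unitary on the circle. By (\ref{det}), both $W\Psi$ and its inverse are holomorphic near the closed disc. Hence $W\Psi$ is constant.\qed
\end{pf}
A constant unitary left factor changes neither $W^*W$ nor $\|W-S\|$.

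\section{Several outputs}\label{sec_4}

We recall Landau's argument \cite{landau}, since we need its ingredients. For $f=\sum f_kz^k$, write $\sigma_\ell(f):=f_0+\dots+f_\ell$. Let $\alpha_j:=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-z)^{-1/2}$, and put
$$p(z):=\sum_{j=0}^\ell\alpha_jz^j,\qquad p^\#(z):=z^\ell p(1/z),\qquad b:=p^\#/p .$$
The $\alpha_j$ decrease strictly, so $p$ has no zeros in the closed disc. Hence $b$ is a Blaschke product with real coefficients and $b(1)=1$. Since $p^2=1+z+\dots+z^\ell+O(z^{\ell+1})$, we have
\begin{equation}\label{landau}
\sigma_\ell(f)=\langle fp,p^\#\rangle
\end{equation}
in the Hardy space $H^2$. Therefore $|\sigma_\ell(f)|\le\|p\|_2^2=G_\ell$ if $|f|\le1$, with equality for $f=b$. Note that $G_\ell=\pi^{-1}\ln\ell+O(1)$.

\begin{thm}\label{thm_multi}
For all $m\ge2$ and $L\ge1$,
$$\Gamma_m(L)=\sup_{\mathcal M_m}\|T(1)\|=1+G_{L-1}.$$
\end{thm}
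\begin{pf}
Apply Landau's inequality to $z\mapsto q_1^*W(\zeta z)q_2$, where $q_1,q_2$ are unit vectors and $|\zeta|=1$. This gives $\|S\|_\infty\le G_\ell$, and $\|T\|_\infty\le1+G_\ell$ by (\ref{Tbounds}).

Conversely, let $E_{21}$ be the matrix whose only nonzero entry is a one in position $(2,1)$. For $0<r<1$ and $0<\epsilon<1/2$, put
\begin{equation}\label{ex_multi}
f^{(r)}(z):=b(z)\frac{r-z}{1-rz},\qquad W^\circ:=\epsilon I+(1-2\epsilon)f^{(r)}E_{21}.
\end{equation}
Then $\det W^\circ=\epsilon^m$ and $\|W^\circ\|_\infty\le1-\epsilon$, so Lemma \ref{lem_real} applies. For the resulting models, $\|W(1)-S(1)\|$ tends to $(1-2\epsilon)|f^{(r)}(1)-\sigma_\ell(f^{(r)})|$. Now $f^{(r)}(1)=-1$, while $f^{(r)}\to b$ locally uniformly in the open disc as $r\to1$. Thus this quantity tends to $1+G_\ell$ as $r\to1$ and $\epsilon\to0$, and (\ref{Tbounds}) concludes the proof.\qed
\end{pf}

For $L=1,2,3$ the constants are $2$, $9/4$ and $153/64$. The first is the bound of \cite{HK}. The upper bound holds for every $m$, and it does not use the assumption on the spectral radius.

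\section{Single output}\label{sec_5}

For $m=1$, Lemma \ref{lem_T} shows that $W\in\mathcal Z$, so the construction (\ref{ex_multi}) is not available and we must estimate $\Lambda_\ell$. The sum $\sigma_\ell(f)$ is essentially the integral of $f(e^{it})e^{-i\ell t}/(2\pi t)$ over $1/\ell<|t|<\pi$. We therefore want the inequality $|f_\ell|\le\kappa$ to hold on short arcs too.

In general it does not. The function $\exp\big(2\ell\frac{z-1}{z+1}\big)$ belongs to $\mathcal Z$, and at $z=e^{it}$ it is close to $e^{i\ell t}$ for $|t|\ll\ell^{-1/3}$. We show that this resonance is the only obstruction, and that it affects few dyadic scales.

\subsection{A local form of the Krzy\.z inequality}

Let $\mathcal X$ be the set of holomorphic functions $\xi$ on the upper half-plane with $|\xi|\le1$ that either have no zeros or vanish identically. By the theorems of Montel and Hurwitz, $\mathcal X$ is a compact metrizable space under locally uniform convergence. Each nonzero $\xi\in\mathcal X$ equals $e^{i\varphi}$, where
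$$\varphi(\zeta)=\beta+a\zeta+\int_{\mathbb R}\Big(\frac1{t-\zeta}-\frac t{1+t^2}\Big)d\mu(t),$$
with $\beta\in\mathbb R$, $a=a(\xi)\ge0$, $\mu\ge0$ and $\int d\mu/(1+t^2)<\infty$. Put
\begin{align*}
P_\xi(s,h)&:=\int\frac{d\mu(t)}{(t-s)^2+h^2}=-\frac{\ln|\xi(s+ih)|}{h}-a,\\
\Av_R(\xi)&:=\frac1{2R}\int_{-R}^R\xi(s)e^{-is}ds,
\end{align*}
where $\xi(s)$ is the boundary value. As $h\to\infty$, we have $P_\xi(s,h)\downarrow0$ and $\varphi'(ih)\to a$. For $\xi=0$ we set $a=\infty$ and $P_\xi=0$.

\begin{lem}\label{lem_per}
Let $\xi\in\mathcal X$ satisfy $a(\xi)\ne1$ and
\begin{equation}\label{cond}
\lim_{h\to\infty}\limsup_{R\to\infty}\frac1{2R}\int_{-R}^R\min\{1,P_\xi(s,h)\}\,ds=0 .
\end{equation}
Then $\limsup_{R\to\infty}|\Av_R(\xi)|\le\kappa$.
\end{lem}
\begin{pf}
If $a>1$, then $\xi(\zeta)e^{-i\zeta}$ decays exponentially in $\Im\zeta$, and Cauchy's theorem gives $\Av_R(\xi)=O(1/R)$. If $a<1$, replace $\xi$ by $\zeta\mapsto e^{-ia\zeta/(1-a)}\xi(\zeta/(1-a))$. This preserves (\ref{cond}) and the upper limit. So we may assume $a=0$.

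The idea is to make $\mu$ periodic, and then to repair the resulting drift of the phase by moving blocks of $\mu$ slightly. Fix $0<\delta<1/4$ and $H\in2\pi\mathbb N$ with $h:=\delta H\ge4\pi$. It suffices to let $R\to\infty$ through multiples of $H$, and $o(1)$ refers to this limit.

\emph{Periodization.} For a $2R$-periodic measure $\nu\ge0$, put
$$\varphi_\nu(\zeta):=\frac\pi{2R}\int_{[-R,R)}\cot\frac{\pi(t-\zeta)}{2R}\,d\nu(t)=\int_{[-R,R)}\sum_{j\in\mathbb Z}\frac{d\nu(t)}{t+2Rj-\zeta},$$
with symmetric summation. Then $e^{i\varphi_\nu(\zeta)}=f(e^{i\pi\zeta/R})$ for some $f\in\mathcal Z$. Since $R/\pi$ is a positive integer,
\begin{equation}\label{usekappa}
|\Av_R(e^{i\varphi_\nu})|=|f_{R/\pi}|\le\kappa .
\end{equation}
Let $\mu_R$ be the $2R$-periodic measure equal to $\mu$ on $[-R,R)$. From $\int d\mu/(1+t^2)<\infty$ we get $\mu([-R,R))=o(R^2)$, and hence
\begin{equation}\label{far}
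\int_{t\notin[-R,R)}\frac{d(\mu+\mu_R)(t)}{(t-s)^2}=o(1)\quad\text{uniformly for }|s|\le(1-\delta)R .
\end{equation}
The function $E:=\varphi_{\mu_R}-\varphi$ extends holomorphically across $(-R,R)$ and is real there. By (\ref{far}), $E'(s)=o(1)$ uniformly for $|s|\le(1-\delta)R$.

\emph{Moving the blocks.} Let $J_k:=[kH,(k+1)H)$. Call $J_k$ interior if it lies in $[-(1-\delta)R,(1-\delta)R]$. For an interior block, choose $d_k\in[-\pi,\pi]$ congruent to $E(kH)$ modulo $2\pi$. Put $d_k=0$ for the other blocks in $[-R,R)$, and extend the choice periodically. Let $\nu$ be the periodic measure obtained from $\mu_R$ by translating its restriction to each $J_k$ by $d_k$. Then
$$\varphi_\nu(\zeta+d_k)-\varphi_{\mu_R}(\zeta)=\sum_{j\ne k}\int_{J_j}\Big(\frac1{t+d_j-d_k-\zeta}-\frac1{t-\zeta}\Big)d\mu_R(t).$$
Let $J_k$ be interior, and let $s\in J_k':=[kH+h,(k+1)H-h]$. For $t\notin J_k$ we have $|t-s|\ge h\ge2|d_j-d_k|$. So at $\zeta=s$ the integrand is real, and its modulus is at most
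$$\frac{4\pi}{(t-s)^2}\le\frac{8\pi}{(t-s)^2+h^2}.$$
By (\ref{far}), the sum has modulus at most $8\pi P_\xi(s,h)+o(1)$. Moreover $E(s)-d_k=o(1)$ modulo $2\pi$, because $H$ is fixed. Therefore, for almost every $s\in J_k'$ and uniformly in $s$ and $k$,
$$\big|e^{i\varphi_\nu(s+d_k)}e^{-i(s+d_k)}-\xi(s)e^{-is}\big|\le8\pi\min\{1,P_\xi(s,h)\}+o(1).$$

The intervals $J_k'$ of the interior blocks cover all but a fraction $3\delta+o(1)$ of $[-R,R)$. So do their translates $J_k'+d_k\subset J_k$. Integrating, and using (\ref{usekappa}), we obtain
$$|\Av_R(\xi)|\le\kappa+6\delta+\frac{8\pi}{2R}\int_{-R}^R\min\{1,P_\xi(s,\delta H)\}\,ds+o(1).$$
Let $R\to\infty$, then $H\to\infty$, and finally $\delta\to0$.\qed
\end{pf}

Write $\Omega_r:=\{|z|<r,\ \Im z>0\}$. To exclude resonance we use Privalov's sawtooth construction and Lavrentiev's theorem \cite[Chapter VII]{GM}, in the following form. Consider a Jordan domain of unit diameter bounded by a chord-arc curve, and a point at distance at least $r$ from the boundary. Then a boundary set of length at least $\delta$ has harmonic measure at least $\eta>0$ from that point, where $\eta$ depends only on $\delta$, $r$ and the chord-arc constant.

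\begin{proposition}\label{prop_local}
Let $f^{(j)}$ be holomorphic and zero-free near $\overline{\Omega}_2$, with $|f^{(j)}|\le1$ on $\Omega_2$, and let $\omega_j\to\infty$. Assume that $u_j:=-\omega_j^{-1}\ln|f^{(j)}|$ converges locally uniformly in $\Omega_2$ to a function $u$, and that $u(z_0)<\Im z_0$ for some $z_0\in\Omega_2$. Then, for every closed interval $J\subset[-1,1]$,
$$\limsup_{j\to\infty}\Big|\int_Jf^{(j)}(t)e^{-i\omega_jt}dt\Big|\le\kappa|J| .$$
\end{proposition}
\begin{pf}
By subdividing $J$ we may assume $0<|J|\le1/100$. Pass to a subsequence along which the upper limit is a limit. Write $f^{(j)}=e^{i\omega_j\varphi_j}$, so that $\Im\varphi_j=u_j$. Then $\varphi_j'$ converges locally uniformly to a holomorphic function $\psi$. If $\psi\equiv1$, then $u(z)-\Im z$ is a constant, which is nonnegative because $u\ge0$. This contradicts the assumption on $z_0$, so $\psi\not\equiv1$.

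\emph{A stationary limit.} The map $\zeta\mapsto\zeta/(\omega_j-i\zeta)$ sends the upper half-plane onto the disc with diameter $[0,i]$. Hence, for $t$ in or near $J$,
$$\xi_{j,t}(\zeta):=e^{-i\omega_jt}f^{(j)}\Big(t+\frac\zeta{\omega_j-i\zeta}\Big)$$
belongs to $\mathcal X$. By Cauchy's estimates,
\begin{equation}\label{close}
\xi_{j,t}(\zeta)-e^{-i\omega_jt}f^{(j)}(t+\zeta/\omega_j)\to0,
\end{equation}
locally uniformly in $\zeta$ and uniformly in $t$. Let $\mathbb P_j$ be the law of $\xi_{j,t}$ when $t$ is uniform on $J$. Along a subsequence, $\mathbb P_j$ converges weakly to a probability measure $\mathbb P$ on $\mathcal X$.

Define the flow $(\tau_s\xi)(\zeta):=e^{-is}\xi(\zeta+s)$. By (\ref{close}), the distance between $\tau_s\xi_{j,t}$ and $\xi_{j,t+s/\omega_j}$ tends to zero uniformly in $t$. So $\mathbb P$ is invariant under the flow. Moving the contour from $J$ to $J+i/\omega_j$, we find
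$$\lim_{j\to\infty}\frac1{|J|}\int_Jf^{(j)}(t)e^{-i\omega_jt}dt=e\int\xi(i)\,d\mathbb P=\int\Av_R(\xi)\,d\mathbb P+O(1/R).$$
The second equality follows by averaging the invariance over $|s|\le R$ and moving the contour back to the real line.

Apply Birkhoff's ergodic theorem to $\xi\mapsto\min\{1,P_\xi(0,h)\}$, for each integer $h\geq1$. The averages in (\ref{cond}) converge almost surely to the conditional expectations of these functions given the invariant $\sigma$-field. These decrease to zero almost surely as $h\to\infty$. Thus (\ref{cond}) holds $\mathbb P$-almost surely. By Lemma \ref{lem_per} and Fatou's lemma, it remains to show that $\mathbb P(a=1)=0$.

\emph{Absence of resonance.} Suppose that $\mathbb P(a=1)>\delta>0$, and fix $0<\epsilon<1$. For $h$ large enough, the open set
$$\big\{\xi\in\mathcal X:\ |\xi(ih)|>e^{-2h},\ |\xi'(ih)/\xi(ih)-i|<\epsilon/2\big\}$$
has $\mathbb P$-measure greater than $\delta$. So the same holds for $\mathbb P_j$ when $j$ is large. Put $h_j:=h/\omega_j$. By (\ref{close}), for large $j$ the compact set
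$$E_j:=\{t\in J:\ u_j(t+ih_j)\le3h_j,\ |\varphi_j'(t+ih_j)-1|\le\epsilon\}$$
has length at least $\delta|J|$, and $h_j<|J|$. Consider the domain
$$\mathcal D_j:=\{x+iy:\ x\in\operatorname{int}J,\ \ h_j+2\operatorname{dist}(x,E_j)<y<4|J|\}.$$
If $x+iy\in\overline{\mathcal D}_j$, then $y\ge h_j$, and $|x-t|\le y/2$ for some $t\in E_j$. Harnack's inequality in the disc with center $t+iy$ and radius $y$ gives
$$u_j(t+iy)\le\frac{2y}{h_j}\,u_j(t+ih_j)\le6y,\qquad u_j(x+iy)\le18y .$$
The gradient estimate for nonnegative harmonic functions, in the disc with center $x+iy$ and radius $y/2$, then gives $|\varphi_j'(x+iy)|\le72$.

The boundaries of the $\mathcal D_j$ are chord-arc curves with an absolute constant, and $\partial\mathcal D_j$ contains $E_j+ih_j$. Fix a closed disc in the open rectangle $\operatorname{int}J\times(3|J|,4|J|)$, which lies in every $\mathcal D_j$. By Lavrentiev's theorem, the harmonic measure of $E_j+ih_j$ from any point of this disc is at least some $\eta>0$, independent of $j$ and $\epsilon$. The two-constants theorem yields $|\varphi_j'-1|\le73\,\epsilon^\eta$ on the disc. Letting $j\to\infty$ and then $\epsilon\to0$ gives $\psi\equiv1$, a contradiction.\qed
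\end{pf}

\subsection{Landau's problem for zero-free functions}

For a function $g$, put $M_g(r):=\max_{\overline\Omega_r}\ln|g|$.

\begin{lem}\label{lem_scale}
For all $\lambda>1$ and $\epsilon>0$ there is $M_0\ge\pi$ with the following property. Let $g$ be holomorphic and zero-free near $\overline\Omega_{4r}$, with $|g|\le1$ on $[-4r,4r]$. If $M_g(r)\ge M_0$ and $M_g(4r)\le\lambda M_g(r)$, then
$$\Big|\int_{r/2<|t|<r}\frac{g(t)}t\,dt\Big|\le(\kappa+\epsilon)\,2\ln2 .$$
\end{lem}
\begin{pf}
By scaling we may take $r=1$. Suppose that there are counterexamples $g_j$ with $M_{g_j}(1)\to\infty$, and put $\omega_j:=\lambda M_{g_j}(1)$. The harmonic measure in $\Omega_4$ of the semicircle, from $z\in\Omega_2$, is
$$\frac2\pi\arctan\frac{8\,\Im z}{16-|z|^2}\le\Im z .$$
Hence $f^{(j)}(z):=g_j(z)e^{i\omega_jz}$ satisfies $|f^{(j)}|\le1$ on $\Omega_2$. Let $u_j:=-\omega_j^{-1}\ln|f^{(j)}|\ge0$, and let $z_j$ maximize $|g_j|$ on $\overline\Omega_1$. Then $u_j(z_j)=\Im z_j-1/\lambda$, so $\Im z_j\ge1/\lambda$.

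By Harnack's inequality, along a subsequence $z_j\to z_0\in\Omega_2$ and $u_j\to u$ locally uniformly, with $u(z_0)=\Im z_0-1/\lambda$. Apply Proposition \ref{prop_local} and approximate $1/t$ uniformly by step functions. Along this subsequence, the moduli of the integrals have upper limit at most $2\kappa\ln2$, a contradiction.\qed
\end{pf}

\begin{thm}\label{thm_landau}
The constants in (\ref{kappa}) satisfy, as $\ell\to\infty$,
$$\frac2eG_\ell-6\sqrt{G_\ell}\le\Lambda_\ell\le\Big(\frac\kappa\pi+o(1)\Big)\ln\ell .$$
Consequently, since $\kappa=2/e$ by \cite{zhang}, $\Lambda_\ell\sim\frac2{\pi e}\ln\ell$.
\end{thm}
\begin{pf}
\emph{Upper bound.} By dilation we may assume that $f\in\mathcal Z$ is holomorphic and zero-free near the closed disc. Put $g(\zeta):=f(e^{i\zeta})e^{-i\ell\zeta}$, so that $|g|\le1$ on $\mathbb R$ and $M_g(r)\le\ell r$. Let $\mathcal C$ be a path from $-\pi$ to $\pi$ in $\overline\Omega_\pi$ that avoids the origin. Cauchy's formula gives
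\begin{equation}\label{contour}
\sigma_\ell(f)=\frac1{2\pi}\int_{\mathcal C}\frac{g(\zeta)\,d\zeta}{1-e^{i\zeta}}=\frac i{2\pi}\int_{\mathcal C}\frac{g(\zeta)}\zeta\,d\zeta+O(1).
\end{equation}
The $O(1)$ is absolute, because the difference of the two kernels is holomorphic for $|\zeta|<2\pi$ and its integral can be taken along $[-\pi,\pi]$.

Fix $\lambda$ and $\epsilon$, and take $M_0$ from Lemma \ref{lem_scale}. Let $r_k:=\pi2^{-k}$, and let $q\ge0$ be the least integer with $M_g(r_q)\le M_0$. Then $q\le\lceil\log_2\ell\rceil$. We let $\mathcal C$ consist of the real segments $r_q\le|t|\le\pi$ and the semicircle of radius $r_q$. The semicircle contributes at most $e^{M_0}/2$.

For $0\le k<q$ we have $M_g(r_k)>M_0$. By telescoping,
$$\sum_{k=0}^{q-1}\ln\frac{M_g(4r_k)}{M_g(r_k)}\le2\ln(4\pi\ell),$$
and the terms are nonnegative. So at most $2\ln(4\pi\ell)/\ln\lambda$ indices have $M_g(4r_k)>\lambda M_g(r_k)$. For these indices we bound the integral of $g(t)/t$ over $r_k/2<|t|<r_k$ by $2\ln2$. For the others we use Lemma \ref{lem_scale}. Hence
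$$\Lambda_\ell\le\frac{\ln2}\pi\Big[(\kappa+\epsilon)\lceil\log_2\ell\rceil+\frac{2\ln(4\pi\ell)}{\ln\lambda}\Big]+\frac{e^{M_0}}2+O(1).$$
Divide by $\ln\ell$ and let $\ell\to\infty$. Then let $\lambda\to\infty$ and $\epsilon\to0$.

\emph{Lower bound.} Write Krzy\.z's extremal function as
$$\Phi(w):=\exp\frac{w-1}{w+1}=\frac1e+\frac2e\,w+w^2\chi(w).$$
By the maximum principle, $|\chi|\le1+3/e<3$ in the disc. The function $\Phi\circ b$ belongs to $\mathcal Z$. From (\ref{landau}) and $p^\#=bp$ we get
$$\sigma_\ell(\Phi\circ b)=\frac1e+\frac2eG_\ell+\big\langle(\chi\circ b)\,p^\#,p\big\rangle .$$
Split $p=p_1+p_2$, where $p_1$ contains the terms of degree less than $\ell/2$. Since $\alpha_j^2\le1/(\pi j)$, we have $\|p_2\|_2\le1$ for $\ell\ge2$. The polynomial $z^\ell p_1(1/z)$ has only terms of degree greater than $\ell/2$, so its product with $\chi\circ b$ is orthogonal to $p_1$. The remaining terms of the inner product have total modulus at most $6\|p_2\|_2\|p\|_2\le6\sqrt{G_\ell}$.\qed
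\end{pf}

\begin{thm}\label{thm_single}
As $L\to\infty$,
$$\Big(\frac2{\pi e}-o(1)\Big)\ln L\le\sup_{\mathcal M_1}\|T(1)\|\le\Gamma_1(L)\le\Big(\frac\kappa\pi+o(1)\Big)\ln L .$$
\end{thm}
\begin{pf}
Every rotation of $W$ belongs to $\mathcal Z$, so (\ref{Tbounds}) gives $\Gamma_1(L)\le1+\Lambda_\ell$. For the lower bound, fix an integer $k\ge0$ and apply Lemma \ref{lem_real} to
\begin{equation}\label{ex_single}
W^\circ(z):=\Phi(rb(z))\Big(\frac{1+rz}2\Big)^k,\qquad 0<r<1 .
\end{equation}
The second factor will be needed in Section \ref{sec_6}. If $|f|\le1$, then $|\sigma_\ell(z^jf)-\sigma_\ell(f)|\le j$. Hence $\sigma_\ell(W^\circ)\ge\frac2eG_\ell-6\sqrt{G_\ell}-k$ for $r$ close to one. It remains to note that $\|T(1)\|\ge|S(1)|-1$, by (\ref{Tbounds}).\qed
\end{pf}

\begin{rmk}
The order of the extremal models must grow with the lag. If $f$ is rational of degree at most $n\le\ell$ and $|f|\le1$, then $\int_{-\pi}^\pi|f'(e^{it})|\,dt\le2\pi n$ by Spijker's lemma \cite{spijker}. In (\ref{contour}), take a semicircle of radius $1/\ell$ and integrate by parts on $|t|>n/\ell$. This gives $|\sigma_\ell(f)|\le\pi^{-1}\ln n+O(1)$. Arguing as in Theorem \ref{thm_multi}, every model of order $n$ satisfies $\|T\|_\infty\le\pi^{-1}\ln\min\{n,L\}+O(1)$, with an absolute constant.
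\end{rmk}

\section{The gain of robust smoothing}\label{sec_6}

Lemma \ref{lem_risk} and Theorems \ref{thm_multi} and \ref{thm_single} now solve Problem 1.

\begin{corollary}\label{cor_gain}
For $m\ge2$, $L\ge1$ and $c>0$, with $\Gamma:=1+G_{L-1}$,
$$2c\Gamma^2-\big(\sqrt m+\sqrt{2c}\big)^2\le\Delta_m(L,c)\le2c\Gamma^2+2\sqrt{2cm}\,\Gamma .$$
For $m=1$ and fixed $c>0$, as $L\to\infty$,
$$\Big(\frac{8c}{\pi^2e^2}-o(1)\Big)\ln^2L\le\Delta_1(L,c)\le\Big(\frac{2c\kappa^2}{\pi^2}+o(1)\Big)\ln^2L .$$
In particular (\ref{res_m}) holds, and (\ref{res_1}) follows from $\kappa=2/e$.
\end{corollary}
\begin{pf}
Subtract (\ref{risk_opt}) from (\ref{risk_fls}), use $0\le\Jc_0\le m$, and take the supremum over $\mathcal M_m$.\qed
\end{pf}

For instance, take $L=20$ and $c=10^{-3}$, as in the tracking example of \cite{YZ}. Then $1+G_{19}<3.02$. For every model in $\mathcal M_m$, no smoother lowers the worst-case root mean square error $\sqrt{\Jc_c}$ of FLS by more than $0.14$ standard deviations of the measurement noise.

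It remains to show that RFLS attains the limits. We recall it from \cite[Algorithm 1]{YZ}. Let $\tilde A,\tilde B,\tilde C$ describe the augmented state $X_t:=(x_t,\dots,x_{t-L})$, and let $\tilde HX_{t+1}=x_{t-\ell}$. Start from $\hat X_0=0$ and a block diagonal $\tilde V_0>0$ with leading block $V_0$, and iterate
\begin{align*}
\tilde K_t&=\tilde A\tilde V_t\tilde C^\top(\tilde C\tilde V_t\tilde C^\top+I)^{-1},\qquad \hat X_{t+1}=\tilde A\hat X_t+\tilde K_t(y_t-\tilde C\hat X_t),\\
\tilde P_{t+1}&=(\tilde A-\tilde K_t\tilde C)\tilde V_t(\tilde A-\tilde K_t\tilde C)^\top+(\tilde B-\tilde K_tD)(\tilde B-\tilde K_tD)^\top,\\
\tilde V_{t+1}^{-1}&=\tilde P_{t+1}^{-1}-\theta_t\tilde H^\top\tilde H .
\end{align*}
The estimate of $x_{t-\ell}$ is $\tilde H\hat X_{t+1}$. The parameter $\theta_t>0$ solves
$$\sum_i\gamma(\theta_t\lambda_i)=c,\qquad \gamma(x):=\frac12\Big(\frac x{1-x}+\ln(1-x)\Big),\quad 0\le x<1,$$
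where the $\lambda_i$ are the eigenvalues of $\Pi_t:=\tilde H\tilde P_{t+1}\tilde H^\top$. All the matrices $\tilde P_t$ and $\tilde V_t$ are positive definite \cite{YZ}. Define $\varrho\in(0,1)$ by $\gamma(\varrho)=c$. The function $\gamma$ is increasing and convex with $\gamma(0)=0$, hence superadditive. Therefore
\begin{equation}\label{theta}
\theta_t\|\Pi_t\|\le\varrho\le\theta_t\tr\Pi_t .
\end{equation}

\begin{thm}\label{thm_rfls}
Fix $m\geq1$ and $c>0$. For each $L$ there is a stable model in $\mathcal M_m$, with $C=[\,I\;0\,]$, such that:
\begin{itemize}
\item[(i)] as $L\to\infty$, $\Jc_c(\FLS)$ is at least $(2c\pi^{-2}-o(1))\ln^2L$ if $m\ge2$, and at least $(8c\pi^{-2}e^{-2}-o(1))\ln^2L$ if $m=1$;
\item[(ii)] the worst-case error (\ref{risk}) of RFLS is at most $(m+1)\big(1+\sqrt{2c/\varrho}\,\big)^2$, even when it is computed for the whole state $x_t$.
\end{itemize}
\end{thm}
\begin{pf}
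Take the models obtained from (\ref{ex_multi}) or (\ref{ex_single}), with $V_0$ equal to the stationary covariance. We can arrange that
\begin{equation}\label{floor}
\Big\|\frac1{2\pi}\int_{-\pi}^\pi(I-W^*W)(e^{it})\,dt\Big\|>\varrho .
\end{equation}
Indeed, for (\ref{ex_multi}) the $(2,2)$ entry of this matrix is $1-\epsilon^2$. For (\ref{ex_single}) it is at least $1-\alpha_k$, and we fix $k$, independent of $L$, with $\alpha_k<1-\varrho$. Claim (i) follows from (\ref{risk_fls}) and the proofs of Theorems \ref{thm_multi} and \ref{thm_single}.

Write $x=(s,x')$, and rescale $x'$ so that its spectral density is at most $I/(n+1)$. This changes neither $C$, $W$, $T$ nor $\mathcal B_c$. Let $\Sigma$ be the nominal covariance of $(x_0,\dots,x_t)$, and put $\mathcal P:=I-C^\top C$. The rescaling gives
\begin{equation}\label{hidden}
\Sigma^{-1}\ge(n+1)\operatorname{diag}(\mathcal P,\dots,\mathcal P).
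\end{equation}

Step $t$ of the covariance recursion acts on a centered Gaussian density of the trajectory in three ways. It multiplies it by $\exp(-\frac12\|Cx_t\|^2)$, appends $x_{t+1}$, and multiplies it by $\exp(\frac12\theta_t\|x_{t-\ell}\|^2)$. The fictitious states with negative index are independent of the others and factor out. Thus, for $t\ge\ell$, $\Pi_t$ is the diagonal block of index $t-\ell$ in the inverse of the positive definite matrix
\begin{equation}\label{prec}
\Sigma^{-1}+\operatorname{diag}_{0\le j\le t}\big(C^\top C-\mathbf 1_{\{j<t-\ell\}}\,\theta_{j+\ell}I\big).
\end{equation}

Dropping the $\theta_{j+\ell}$ shows that $\Pi_t$ dominates the nominal covariance of $x_{t-\ell}$ given $Y_t$. By stationarity, the block of that covariance corresponding to $s_{t-\ell}$ dominates the steady-state error covariance of FLS. By (\ref{TT}) and (\ref{floor}), $\|\Pi_t\|>\varrho$. So (\ref{theta}) gives $\theta_t\le1$ for all $t\ge\ell$.

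By (\ref{hidden}), the matrix (\ref{prec}) therefore dominates a positive semidefinite block diagonal matrix whose block of index $t-\ell$ is $C^\top C+n\mathcal P$. Taking Schur complements, we get $\Pi_t\le C^\top C+\mathcal P/n$. Using (\ref{theta}) again,
\begin{equation}\label{both}
\tr\Pi_t\le m+1,\qquad\theta_t\ge\frac\varrho{m+1}\qquad(t\ge\ell).
\end{equation}

The rest is the usual dissipation argument of $H_\infty$ filtering \cite{HSK}. The error $\tilde X_t:=X_t-\hat X_t$ obeys $\tilde X_{t+1}=(\tilde A-\tilde K_t\tilde C)\tilde X_t+(\tilde B-\tilde K_tD)v_t$. By induction, its nominal covariance is at most $\tilde P_{t+1}$. The formula for $\tilde P_{t+1}$ also gives
$$\tilde X_{t+1}^\top\tilde V_{t+1}^{-1}\tilde X_{t+1}+\theta_t\|\tilde H\tilde X_{t+1}\|^2=\tilde X_{t+1}^\top\tilde P_{t+1}^{-1}\tilde X_{t+1}\le\tilde X_t^\top\tilde V_t^{-1}\tilde X_t+\|v_t\|^2 .$$
Set the fictitious states to zero, which does not affect the errors in $x_0,x_1,\dots$, and sum over $t$. By (\ref{both}), the matrix that maps the normalized noise to the first $N$ state errors has squared norm at most $(m+1)/\varrho$ and squared Frobenius norm at most $(m+1)N$. Claim (ii) follows from (\ref{transport}).\qed
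\end{pf}

Since $C=[\,I\;0\,]$, the state error is at least the signal error. So (i) and (ii) hold together for either target.

\section{Conclusion}\label{sec_7}

For signal estimation over the class $\mathcal M_m$, the largest gain of robust fixed-lag smoothing has order $c\ln^2L$ as the lag grows. Its leading constant comes from Landau's problem when there are several outputs, and from Krzy\.z's problem when there is one. The smoother of Yi and Zorzi attains this gain to leading order on the extremal models that we have constructed. We have not shown that it is close to minimax on every model. The compactness argument of Section \ref{sec_5} gives no rate, and the second term in the expansion of $\Gamma_1(L)$ remains open.

\end{document}
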